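# A Splitting Proof of the Pang–Fukushima Characterization of B-Stationarity for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Fukushima proved that the tangent cone of a mathematical program with equilibrium constraints (MPEC) has the same dual as the tangent cone of its relaxed program, so that B-stationarity reduces to a single Karush-Kuhn-Tucker system. Their hypotheses are the Abadie qualification for the relaxed and restricted programs, and a sign condition on the linear dependences among the active gradients. We give a short primal proof under the same hypotheses. One nearest-point argument splits each relaxed tangent direction into two tangent directions of the MPEC. The equality of the duals follows without multiplier representations and without a case analysis.

**Keywords.** Equilibrium constraints, B-stationarity, tangent cone, constraint qualification.

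**AMS Subject Classification.** 90C30, 90C33

## 1 Introduction

This note concerns the MPEC

$$
\begin{array}{ll}
\text{minimize} & \theta(z)\\
\text{subject to} & g(z)\le 0,\quad h(z)=0,\quad 0\le G(z)\perp H(z)\ge 0,
\end{array}
\tag{1}
$$

whose data $\theta$, $g$, $h$, $G$, $H$ are continuously differentiable maps from $\Re^N$ into $\Re$, $\Re^m$, $\Re^\ell$, $\Re^M$, $\Re^M$, respectively. Its feasible set is denoted by $\mathcal F$.

First-order conditions for (1) are developed in [5, 7]. The result that interests us is due to Pang and Fukushima [6, Theorems 2 and 3]. Under two hypotheses, recalled below as (A1) and (A3), it characterizes B-stationarity by the Karush-Kuhn-Tucker (KKT) conditions of one smooth program. The proof in [6] works in the dual space. It represents the duals of three polyhedral cones by multipliers, subtracts two representations of the same vector, and distinguishes cases according to the signs of the multipliers. Flegel and Kanzow [2] later studied such results through the Guignard qualification. Benko and Gfrerer [1] developed the use of two dual cones into the theory of Q-stationarity.

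To fix terms, the tangent cone $\mathcal T(x;X)$ consists of the limits of the quotients $(x^\nu-x)/\tau_\nu$ with $x^\nu\in X$ and $\tau_\nu\downarrow0$. The dual of a cone $\mathcal C$ is $\mathcal C^*\equiv\{v: v^Td\ge0\ \ \forall\, d\in\mathcal C\}$. A point $z^*\in\mathcal F$ is *B-stationary* if $\nabla\theta(z^*)\in\mathcal T(z^*;\mathcal F)^*$.

Our aim is to replace the dual argument by a direct one. We show that, under (A1) and (A3), every relaxed direction is a sum of two vectors of $\mathcal T(z^*;\mathcal F)$. The only tool is the existence of a point of least norm in a closed convex set. Farkas' lemma is needed only afterwards, to write the conclusion as a KKT system. The same argument gives all of Theorems 1–5 of [6], and also a refinement that is announced there without proof.

The idea of splitting a linearized direction into two tangent directions is not new. Krulikovski, Ribeiro and Sachine [4, Theorem 3.3] use it for linear constraints that are separable in the two complementary blocks of variables, where the splitting is simply $(u,v)=(u,0)+(0,v)$. Least-norm points, taken in sets of multipliers, appear in Harder's elementary proof of M-stationarity [3]. What we add is Lemma 1, which obtains a splitting directly from the sign condition, with neither separability nor linear independence.

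## 2 The Piecewise Formulation

Fix $z^*\in\mathcal F$. All gradients are evaluated at $z^*$. Following [6], put

$$
\begin{aligned}
\alpha&\equiv\{j:G_j(z^*)=0<H_j(z^*)\}, &\qquad \beta&\equiv\{j:G_j(z^*)=0=H_j(z^*)\},\\
\gamma&\equiv\{j:G_j(z^*)>0=H_j(z^*)\}, & \mathcal I&\equiv\{k:g_k(z^*)=0\},
\end{aligned}
$$

and let $\mathcal P(J)$ be the set of ordered partitions of an index set $J$ into two possibly empty parts. The *relaxed program* minimizes $\theta$ over

$$
\mathcal F_{\rm R}\equiv\{z:\ g(z)\le0,\ h(z)=0,\ G(z)\ge0,\ H(z)\ge0,\ G_\alpha(z)=0,\ H_\gamma(z)=0\}.
$$

For $(\beta_1,\beta_2)\in\mathcal P(\beta)$, the *restricted program* minimizes $\theta$ over the piece

$$
\mathcal F_{(\beta_1,\beta_2)}\equiv\{z\in\mathcal F_{\rm R}:\ G_{\beta_1}(z)=0,\ H_{\beta_2}(z)=0\}.
$$

Write $\mathcal T$, $\mathcal T_{\rm R}$ and $\mathcal T_{(\beta_1,\beta_2)}$ for the tangent cones at $z^*$ of $\mathcal F$, $\mathcal F_{\rm R}$ and $\mathcal F_{(\beta_1,\beta_2)}$. By continuity, $\mathcal F$ agrees near $z^*$ with the union of the finitely many pieces. Therefore

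$$
\mathcal T=\bigcup_{(\beta_1,\beta_2)\in\mathcal P(\beta)}\mathcal T_{(\beta_1,\beta_2)}\subseteq\mathcal T_{\rm R}.
\tag{2}
$$

The question is whether $\mathcal T^*=\mathcal T_{\rm R}^*$. The following example suggests how to answer it.

**Example 1.** Let $N=3$, $G(z)\equiv z_1$, $H(z)\equiv z_2$ and $z^*\equiv0$, with the side constraints $0\le z_3\le z_1+z_2$. Then

$$
\mathcal T_{\rm R}=\{(a,b,c):\ a\ge0,\ b\ge0,\ 0\le c\le a+b\},
$$

and $\mathcal T$ is the part of this cone on which $ab=0$. A nonzero vector of $\mathcal T_{\rm R}$ splits as

$$
(a,b,c)=(a,\,0,\,tc)+(0,\,b,\,(1-t)c),\qquad t\equiv a/(a+b).
$$

Both summands lie in $\mathcal T$, so $\mathcal T^*=\mathcal T_{\rm R}^*$.

Here one summand receives the whole of $G$ and the other the whole of $H$. The slacks of the side constraints are shared between them in the ratio $t:(1-t)$. We shall see that a single number $t$ also suffices under the general hypotheses of [6].

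## 3 Main Results

Let $A$ be the matrix with rows

$$
\nabla G_j^T\ \ (j\in\alpha\cup\beta),\qquad
\nabla H_j^T\ \ (j\in\gamma\cup\beta),\qquad
-\nabla g_k^T\ \ (k\in\mathcal I),\qquad
-\nabla h_k^T\ \ (k=1,\dots,\ell).
$$

We label the rows by the symbols $G_j$, $H_j$, $g_k$, $h_k$. For $J,J'\subseteq\beta$, define the set of rows

$$
\langle J,J'\rangle\equiv\{G_j:j\in J\}\cup\{H_j:j\in J'\}.
$$

The rows in $\langle\beta,\beta\rangle$ and the rows $g_k$ are called *inequality rows*. The linearization cone of the relaxed program is

$$
\mathcal L\equiv\{d:\ (Ad)_i\ge0\text{ for the inequality rows},\ \ (Ad)_i=0\text{ for all other rows}\}.
$$

For a set $S$ of rows, let $\mathcal L[S]\equiv\{d\in\mathcal L:(Ad)_i=0\ \ \forall\, i\in S\}$. The first hypothesis of [6] is the Abadie qualification for the restricted and relaxed programs.

**(A1)** $\mathcal T_{(\beta_1,\beta_2)}=\mathcal L[\langle\beta_1,\beta_2\rangle]$ for all $(\beta_1,\beta_2)\in\mathcal P(\beta)$, and $\mathcal T_{\rm R}=\mathcal L$.

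The second hypothesis involves the *nonsingular* inequalities, whose indices are

$$
\beta_{\rm G}\equiv\{j\in\beta:\nabla G_j^Td>0\text{ for some }d\in\mathcal L\},\qquad
\beta_{\rm H}\equiv\{j\in\beta:\nabla H_j^Td>0\text{ for some }d\in\mathcal L\}.
$$

A partition $(J_1,J_2)\in\mathcal P(\beta_{\rm G}\cap\beta_{\rm H})$ divides $\langle\beta,\beta\rangle$ into three disjoint sets:

$$
P\equiv\langle J_1,J_2\rangle,\qquad
Q\equiv\langle\beta_{\rm G}\setminus J_1,\ \beta_{\rm H}\setminus J_2\rangle,\qquad
Z\equiv\langle\beta\setminus\beta_{\rm G},\ \beta\setminus\beta_{\rm H}\rangle.
\tag{3}
$$

**(A3)** For some $(J_1,J_2)\in\mathcal P(\beta_{\rm G}\cap\beta_{\rm H})$,

$$
A^Ty=0\quad\Longrightarrow\quad y_p\,y_q\ge0\quad\forall\,(p,q)\in P\times Q.
\tag{4}
$$

This is (A3) of [6], where $(J_1,J_2)$ is called $(\beta_{\rm GH_1},\beta_{\rm GH_2})$. With $y=(\lambda,\mu,\eta,\delta)$, the four families of products listed there are the four blocks of $P\times Q$.

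Hypothesis (A2) of [6] requires instead that the rows in $P$ be linearly independent and that their span meet the span of the other rows only at the origin. In that case $A^Ty=0$ forces $y_p=0$ for all $p\in P$, so (A2) is a special case of (A3).

The work is done by the following lemma.

**Lemma 1.** *Let $P$ and $Q$ be any disjoint sets of inequality rows that satisfy (4), and let $Z$ be any set of rows. Then*

$$
\mathcal L[Z]=\mathcal L[Z\cup P]+\mathcal L[Z\cup Q].
$$

**Proof.** The inclusion $\supseteq$ holds because $\mathcal L[Z]$ is a convex cone. Let $d\in\mathcal L[Z]$ and write $Ad=u+w+r$, where $u$, $w$ and $r$ are supported on $P$, on $Q$ and on the remaining rows, respectively. Then $u\ge0$ and $w\ge0$. The set

$$
\mathcal C\equiv\{u+tr-Ae:\ t\in[0,1],\ e\in\Re^N\}
$$

is the sum of a segment and a subspace, so it is closed and convex. It contains $u$ and $-w=u+r-Ad$.

Suppose that $0\notin\mathcal C$. The point $y$ of least norm in $\mathcal C$ satisfies $y^Tc\ge\|y\|^2>0$ for all $c\in\mathcal C$. Since $e$ is unrestricted, $A^Ty=0$. Moreover $y^Tu>0>y^Tw$, so $y_p>0>y_q$ for some $p\in P$ and $q\in Q$. This contradicts (4).

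Hence there are $t\in[0,1]$ and $e\in\Re^N$ such that

$$
Ae=u+tr,\qquad A(d-e)=w+(1-t)r.
$$

Each entry of these two vectors is a nonnegative multiple of the corresponding entry of $Ad$. The first vector vanishes on $Q$ and the second on $P$. Thus $e\in\mathcal L[Z\cup Q]$ and $d-e\in\mathcal L[Z\cup P]$. Q.E.D.

We can now prove Theorem 2 of [6], and with it Theorem 1 of [6], which assumes (A2).

**Theorem 1.** *Assume (A1), and let (A3) hold with the partition $(J_1,J_2)$. Put*

$$
\beta_1\equiv J_1\cup(\beta\setminus\beta_{\rm G}),\qquad \beta_2\equiv\beta_{\rm G}\setminus J_1,
$$

*and let $(\beta_1',\beta_2')\in\mathcal P(\beta)$ be any pair with $\beta_1'\supseteq J_2$ and $\beta_2'\supseteq J_1$. Then*

$$
\mathcal T_{\rm R}=\mathcal T_{(\beta_1,\beta_2)}+\mathcal T_{(\beta_1',\beta_2')}
\tag{5}
$$

*and*

$$
\mathcal T^*=\mathcal T_{\rm R}^*=\mathcal T_{(\beta_1,\beta_2)}^*\cap\mathcal T_{(\beta_1',\beta_2')}^*.
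\tag{6}
$$

**Proof.** Take $P$, $Q$, $Z$ from (3). The rows in $Z$ vanish on $\mathcal L$ by definition, so $\mathcal T_{\rm R}=\mathcal L=\mathcal L[Z]$.

The set $\langle\beta_1,\beta_2\rangle$ misses $Q$, because $\beta_1\cap\beta_{\rm G}=J_1$ and $\beta_2\cap\beta_{\rm H}=J_2$. The set $\langle\beta_1',\beta_2'\rangle$ misses $P$, because $\beta_1'\cap J_1=\beta_2'\cap J_2=\emptyset$. These two sets therefore lie in $Z\cup P$ and $Z\cup Q$, respectively. Lemma 1, (A1) and (2) now give

$$
\mathcal L[Z]=\mathcal L[Z\cup P]+\mathcal L[Z\cup Q]\subseteq\mathcal T_{(\beta_1,\beta_2)}+\mathcal T_{(\beta_1',\beta_2')}\subseteq\mathcal T+\mathcal T\subseteq\mathcal L[Z].
\tag{7}
$$

So equality holds throughout, which proves (5). The dual of a sum of cones is the intersection of their duals, and (6) follows. Q.E.D.

For polyhedral cones, (5) can also be recovered from (6) by dualizing again. The gain lies in reaching (5) first, since (6) then costs nothing.

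In Example 1, the kernel of $A^T$ is spanned by $(1,1,-1,-1)$, where the first two entries belong to $G$ and $H$. Thus (A3) holds while (A2) fails, and Lemma 1 returns the splitting displayed there.

**Remark.** If only $\mathcal T^*=\mathcal T_{\rm R}^*$ is wanted, then under (A1) it is enough to have (4) with $Q$ replaced by its subset $Q_0\equiv\langle J_2,J_1\rangle$. Indeed, each of $Z\cup P$ and $Z\cup Q_0$ contains $G_j$ or $H_j$ for every $j\in\beta$. Hence $\mathcal L[Z\cup P]$ and $\mathcal L[Z\cup Q_0]$ lie in $\mathcal T$, and Lemma 1 gives $\mathcal T_{\rm R}=\mathcal T+\mathcal T$. Sign conditions of this kind are also studied in [1], and no priority is claimed for the weakening.

### Primal-dual form of B-stationarity

Consider the following system in $(\lambda,\mu,\eta,\delta)\in\Re^M\times\Re^M\times\Re^m\times\Re^\ell$:

$$
\begin{gathered}
\nabla\theta-\sum_{j=1}^M(\lambda_j\nabla G_j+\mu_j\nabla H_j)+\sum_{k=1}^m\eta_k\nabla g_k+\sum_{k=1}^\ell\delta_k\nabla h_k=0,\\
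\lambda_\gamma=0,\qquad\mu_\alpha=0,\qquad 0\le\eta\perp g(z^*)\le0.
\end{gathered}
\tag{8}
$$

To pass from cones to (8), we use Farkas' lemma in its standard form: for any set $S$ of rows,

$$
\mathcal L[S]^*=\{A^Ty:\ y_i\ge0\text{ for every inequality row }i\notin S\}.
\tag{9}
$$

The next statement is Theorem 3 of [6].

**Theorem 2.** *Under (A1) and (A3), the point $z^*$ is B-stationary for (1) if and only if (8) has a solution with $\lambda_\beta\ge0$ and $\mu_\beta\ge0$.*

**Proof.** By Theorem 1, B-stationarity means that $\nabla\theta\in\mathcal L^*$. Apply (9) with $S=\emptyset$, and give zero multipliers to the constraints that have no row in $A$. Q.E.D.

### The C-nonsingular case

The last part of [6] treats problems for which $\mathcal T_{\rm R}$ is too large. There (A1) is assumed only for the restricted programs. By (2), $\mathcal T$ is then the solution set of the linearized complementarity system, and the *C-nonsingular* inequalities have the indices

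$$
\beta_{\rm CG}\equiv\{j\in\beta:\nabla G_j^Td>0\text{ for some }d\in\mathcal T\},\qquad
\beta_{\rm CH}\equiv\{j\in\beta:\nabla H_j^Td>0\text{ for some }d\in\mathcal T\}.
$$

The role of $\mathcal T_{\rm R}$ is taken by the cone

$$
\mathcal K_{\rm C}\equiv\mathcal L[\langle\beta\setminus\beta_{\rm CG},\ \beta\setminus\beta_{\rm CH}\rangle].
$$

Let (A2′) and (A3′) be the hypotheses (A2) and (A3) with $\beta_{\rm CG},\beta_{\rm CH}$ in place of $\beta_{\rm G},\beta_{\rm H}$. As before, (A2′) implies (A3′). Theorems 4 and 5 of [6] assume (A2′), and the possibility of weakening (A3) in the same way is mentioned there without details. The following theorem covers both.

**Theorem 3.** *Suppose that $\mathcal T_{(\beta_1,\beta_2)}=\mathcal L[\langle\beta_1,\beta_2\rangle]$ for all $(\beta_1,\beta_2)\in\mathcal P(\beta)$, and that (A3′) holds. Then $\mathcal K_{\rm C}=\mathcal T+\mathcal T$ and $\mathcal T^*=\mathcal K_{\rm C}^*$. Moreover, $z^*$ is B-stationary for (1) if and only if (8) has a solution with $\lambda_{\beta_{\rm CG}}\ge0$ and $\mu_{\beta_{\rm CH}}\ge0$.*

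**Proof.** Define $P$, $Q$, $Z$ and the two pairs of Theorem 1 with $\beta_{\rm CG},\beta_{\rm CH}$ in place of $\beta_{\rm G},\beta_{\rm H}$, taking for instance $(\beta_1',\beta_2')\equiv(\beta\setminus J_1,J_1)$. Then $\mathcal L[Z]=\mathcal K_{\rm C}$. By (2) we have $\mathcal T\subseteq\mathcal L$, and the rows in $Z$ vanish on $\mathcal T$, so $\mathcal T\subseteq\mathcal L[Z]$.

The index relations in the proof of Theorem 1 are unchanged. Hence (7) holds, and it gives both cone identities. The last assertion follows from (9) with $S=Z$. Q.E.D.

## References

[1] M. Benko and H. Gfrerer, "On estimating the regular normal cone to constraint systems and stationarity conditions", *Optimization* 66 (2017) 61–92.

[2] M.L. Flegel and C. Kanzow, "On the Guignard constraint qualification for mathematical programs with equilibrium constraints", *Optimization* 54 (2005) 517–534.

[3] F. Harder, "A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints", *Journal of Nonsmooth Analysis and Optimization* 2 (2021) 6903.

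[4] E.H.M. Krulikovski, A.A. Ribeiro and M. Sachine, "On the weak stationarity conditions for mathematical programs with cardinality constraints: a unified approach", arXiv:2008.00019 (2020).

[5] Z.Q. Luo, J.S. Pang and D. Ralph, *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press (Cambridge 1996).

[6] J.S. Pang and M. Fukushima, "Complementarity constraint qualifications and simplified B-stationarity conditions for mathematical programs with equilibrium constraints", *Computational Optimization and Applications* 13 (1999) 111–136. Theorem numbers refer to the manuscript of January 24, 1998.

[7] H. Scheel and S. Scholtes, "Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity", *Mathematics of Operations Research* 25 (2000) 1–22.
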